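# From Two Peaks to a Plateau: On Generalization Errors in Reciprocal Transfer Learning between Linear Regression Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transfer learning model of Dar and Baraniuk, a target regression freezes parameters learned by a source regression, and its error peaks at the interpolation threshold of either task. We ask what happens if the target also transfers parameters *back*, and the two tasks keep refitting on their own data. Let $\gamma$ and $\tilde\gamma$ be the tasks' ratios of free parameters to examples, inverted for an overparameterized task. When all learned parameters are exchanged, we prove that the process converges if $\gamma+\tilde\gamma<1$ and diverges if $\gamma+\tilde\gamma>1$. A unique self-consistent pair of solutions exists in both cases, and we find its exact non-asymptotic distribution. In dimension $d$, its generalization error is of order $1$ below the threshold, $\sqrt d$ at the threshold, and $d$ above it. We give the limit law in all three regimes, also for partial exchange. Above the threshold the law is inverse chi-square, as at the top of a double descent peak, so the two peaks of one-way transfer spread into a two-dimensional region. We also determine when transferring back is beneficial.

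## 1. Introduction

Transfer learning often copies part of a trained model into a new model and holds it fixed. Dar and Baraniuk [1] analyzed this mechanism for two linear regression tasks solved by minimum-norm least squares. Building on the single-task analysis in [2], they showed that the target error has two double descent peaks, one for each task. Away from these peaks the error is bounded.

Their architecture solves each task once, which leaves some information unused. The source sets the coordinates outside its free set to zero, and the omitted signal acts as noise in every parameter it transfers. The target may then learn those very coordinates. It is natural to return them to the source, refit the source, and transfer again. Does this process settle, and how well does its fixed point generalize?

In this paper we answer both questions. The behavior is governed by a *loop gain* $\rho$ that depends only on the numbers of examples and parameters. For $\rho<1$ the exchange converges, and it can improve on one-way transfer by an arbitrarily large factor. For $\rho>1$ it diverges, even for identical tasks that are both far from their interpolation thresholds.

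The failure is not only algorithmic. The fixed point can always be found by solving a linear system, but for $\rho>1$ its error is proportional to the dimension and does not concentrate. We derive this from an exact formula for its distribution, which also resolves the transition window $|\rho-1|\asymp d^{-1/2}$.

### 1.1. Related Work

The analysis in [1] has been extended to regularized transfer [3], to fine-tuning [4], and to several pretrained sources [5]. In these works information flows in one direction.

Repeated refitting has been studied in other architectures. Hellkvist et al. [6] partition the parameters among nodes that share one set of examples, and find error peaks at the nodes' interpolation thresholds. In cyclic continual regression [7] each update is an orthogonal projection, so it cannot amplify perturbations. Recent work treats feedback through synthetic data [8] and through performative distribution shift [9]. In our setting the datasets are fixed and independent, and the feedback comes entirely from sample correlations between independent features. To our knowledge, neither the threshold nor the error laws for this setting were known.

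The closest mathematical results concern Ginibre matrices. Fyodorov [10] computed the law of the eigenvector overlap at a real eigenvalue. In our notation this is essentially the law of $R$ for isotropic $\Sigma$, under a measure *weighted by* $|\det L|$. Bousseyroux, Bouchaud and Potters [11] found the law of a diagonal resolvent entry of a complex Ginibre matrix. We need the unweighted law of a whole solution vector, for real matrices with arbitrary covariance. We use a Kac–Rice change of variables (see [12] for its use with non-Hermitian matrices). In the real case this leaves the expectation of an absolute determinant, which we evaluate by applying the change of variables a second time.

Limits of spectral radii like the one we use are known in closely related models [13, 14]. Our proof of the upper bound follows the method of [14].

### 1.2. Paper Organization

Section 2 defines reciprocal transfer. Section 3 states the exact law and the three regimes. Section 4 compares reciprocal and one-way transfer, and Section 5 concludes. The proofs are in the appendices.

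## 2. Reciprocal Transfer between Linear Regression Tasks: Problem Definition

### 2.1. Source and Target Tasks: Data Models and Solution Forms

The source and target datasets are
$$\tilde y=Z\theta+\xi\in\mathbb R^{\tilde n},\qquad y=X\beta+\epsilon\in\mathbb R^{n}.$$
The matrices $Z,X$ have $d$ columns and standard Gaussian entries. The noises are $\xi\sim\mathcal N(0,\sigma_\xi^2I)$ and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$, with $\sigma_\xi,\sigma_\epsilon>0$. These four objects are independent. The vectors $\theta,\beta$ are arbitrary and deterministic, which covers the random task relation of [1] by conditioning. A coordinate set used as a subscript selects columns of a matrix or entries of a vector.

As in [1], the source has a set $\mathcal S$ of $\tilde p$ free coordinates and transfers a subset $\mathcal T\subseteq\mathcal S$ of size $t$. The target has a set $\mathcal F$ of $p$ free coordinates, disjoint from $\mathcal T$. We add a set $\mathcal U\subseteq\mathcal F\setminus\mathcal S$ of $u$ *returned* coordinates, and assume $t,u\ge1$.

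Starting from $\hat\beta^{(0)}=0$, round $j$ computes
$$\hat\theta^{(j)}_{\mathcal S}=Z_{\mathcal S}^+\big(\tilde y-Z_{\mathcal U}\hat\beta^{(j-1)}_{\mathcal U}\big),\qquad
\hat\beta^{(j)}_{\mathcal T}=\hat\theta^{(j)}_{\mathcal T},\qquad
\hat\beta^{(j)}_{\mathcal F}=X_{\mathcal F}^+\big(y-X_{\mathcal T}\hat\beta^{(j)}_{\mathcal T}\big).\tag{2.1}$$
Here $^+$ denotes the pseudoinverse, and the other entries of $\hat\beta^{(j)}$ are zero. Round 1 is exactly the estimator of [1].

We write $\hat\beta$ for a fixed point of (2.1). Its generalization error, given the training data, is
$$\mathcal E=\sigma_\epsilon^2+\|\hat\beta-\beta\|^2 .$$
The error of $\hat\beta^{(j)}$ is denoted $\mathcal E^{(j)}$.

### 2.2. The Fixed Point as a Gaussian Linear System

Each task sees its omitted features as additional noise. The total noise variances are
$$\tau^2=\sigma_\epsilon^2+\|\beta_{(\mathcal F\cup\mathcal T)^c}\|^2,\qquad \tilde\tau^2=\sigma_\xi^2+\|\theta_{(\mathcal S\cup\mathcal U)^c}\|^2 .$$
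Let $G$ be $X_{\mathcal T}$ with one more column, the target's total noise divided by $\tau$. Define $\tilde G$ from $Z_{\mathcal U}$ in the same way. Then $G,\tilde G,X_{\mathcal F},Z_{\mathcal S}$ are independent standard Gaussian matrices.

Put $P=X_{\mathcal F}^+X_{\mathcal F}$ and $\tilde P=Z_{\mathcal S}^+Z_{\mathcal S}$. Let $A$ consist of the rows of $X_{\mathcal F}^+$ indexed by $\mathcal U$, followed by a zero row. Let $\tilde A$ consist of the rows of $Z_{\mathcal S}^+$ indexed by $\mathcal T$, followed by a zero row. Define
$$v=(\beta_{\mathcal T}-\hat\beta_{\mathcal T},\tau),\qquad \tilde v=(\theta_{\mathcal U}-\hat\beta_{\mathcal U},\tilde\tau),$$
$$w_0=(\beta_{\mathcal T}-(\tilde P\theta_{\mathcal S})_{\mathcal T},\tau),\qquad \tilde w_0=(\theta_{\mathcal U}-(P\beta_{\mathcal F})_{\mathcal U},\tilde\tau).$$
The target update reads $\hat\beta_{\mathcal F}=P\beta_{\mathcal F}+X_{\mathcal F}^+Gv$, so $\tilde v=\tilde w_0-AGv$. The source update likewise gives $v=w_0-\tilde A\tilde G\tilde v$. One round is therefore
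$$v\mapsto w+BGv,\qquad B=\tilde A\tilde GA,\qquad w=w_0-\tilde A\tilde G\tilde w_0.\tag{2.2}$$
The pair $(B,w)$ is independent of $G$. The last row of $B$ is zero, and the last entry of $w$ is $\tau$.

For $z\in\mathbb R^n$ write $v(z)=w+Bz$ and $R(z)=\|v(z)\|^2$. At a fixed point, the target's effective noise $z=Gv$ satisfies $v=v(z)$, and
$$\mathcal E=R(z)+\|X_{\mathcal F}^+z\|^2+\|(I-P)\beta_{\mathcal F}\|^2.\tag{2.3}$$

## 3. The Plateau Phenomenon in Reciprocal Transfer

### 3.1. Non-Asymptotic Characterization of the Fixed Point

Let $\Sigma=BB^T$, $K_\lambda=(I+\lambda\Sigma)^{-1}$ and $\bar K_\lambda=(I+\lambda B^TB)^{-1}$. Define
$$\varphi(z)=(2\pi R(z))^{-n/2}\exp\Big(-\frac{\|z\|^2}{2R(z)}\Big),$$
$$\Phi(v)=\int_0^\infty e^{-\lambda}\det(I+\lambda\Sigma)\Big[(v^TK_\lambda w)^2+(w^TK_\lambda w)\,v^T(I-K_\lambda)v\Big]d\lambda.\tag{3.1}$$

**Theorem 3.1.** *For all problem sizes, (2.1) almost surely has a unique fixed point. Given the source data and $X_{\mathcal F}$, the vector $z$ in (2.3) has density*
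$$f(z)=\frac{\varphi(z)}{R(z)}\int_{\mathbb R^n}\big|\langle v(z),v(z')\rangle\big|\,\frac{\varphi(z')\,\Phi(v(z'))}{R(z')^2}\,dz'.\tag{3.2}$$
*Moreover, $\mathbb E\,\mathcal E=\infty$.*

The proof is in Appendix A. In [1] the mean error is infinite only next to an interpolation threshold. Here it is always infinite, so the regimes must be distinguished by the distribution of the error.

### 3.2. The Loop Gain and the Three Regimes

For the target put
$$m=\min(n,p),\qquad \nu=|n-p|,\qquad \gamma=\frac m{m+\nu},\qquad r=\frac mp,$$
and define $\tilde m,\tilde\nu,\tilde\gamma,\tilde r$ for the source in the same way. The gains of the two tasks and the *loop gain* are
$$a=\frac up\cdot\frac m\nu,\qquad \tilde a=\frac t{\tilde p}\cdot\frac{\tilde m}{\tilde\nu},\qquad \rho=a\tilde a.$$
The relation between the tasks enters through
$$e=\tau^2+\|\beta_{\mathcal T}-\tilde r\theta_{\mathcal T}\|^2+\tilde r(1-\tilde r)\frac t{\tilde p}\|\theta_{\mathcal S}\|^2,$$
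$$\tilde e=\tilde\tau^2+\|\theta_{\mathcal U}-r\beta_{\mathcal U}\|^2+r(1-r)\frac up\|\beta_{\mathcal F}\|^2 .$$
The width $\delta$ of the transition is given by
$$\delta^2=\Big(\frac1m+\frac1\nu+\frac1u-\frac1p\Big)+\Big(\frac1{\tilde m}+\frac1{\tilde\nu}+\frac1t-\frac1{\tilde p}\Big).$$

From now on $d\to\infty$, and each of $n,\tilde n,p,\tilde p,t,u,\nu,\tilde\nu$, divided by $d$, has a positive finite limit. In particular, both tasks stay away from their interpolation thresholds. The noise levels are fixed and $\|\beta\|,\|\theta\|$ are bounded. We write $\rho_\infty=\lim\rho$. "With high probability" means with probability tending to one.

**Theorem 3.2.** *The spectral radius of the iteration (2.2) tends to $\sqrt{\rho_\infty}$ in probability. With high probability:*

- *If $\rho_\infty<1$, the iterates converge geometrically to the fixed point.*
- *If $\rho_\infty>1$, then $\mathcal E^{(j)}\to\infty$ as $j\to\infty$. This remains true if, after round 1, the frozen values $\hat\beta_{\mathcal T}$ move only a fixed fraction of the way to their new values.*

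Our main result describes the fixed point itself.

**Theorem 3.3.**

*(a) If $\rho_\infty<1$, then*
$$\mathcal E=\frac{e+\tilde a\tilde e}{(1-\gamma)(1-\rho)}+(1-r)\|\beta_{\mathcal F}\|^2+o_P(1).$$

*(b) If $(\rho-1)/\delta\to\mu\in\mathbb R$, then*
$$\frac{(1-\gamma)\,\delta}{e+\tilde a\tilde e}\,\mathcal E\ \Rightarrow\ \frac1{Y^2}.$$
*Here, with $\zeta\sim\mathcal N(0,1)$, the variable $Y$ has density*
$$f_\mu(y)=\frac{e^{-(y^2+\mu)^2/4}}{4\pi}\int_{\mathbb R}\int_0^\infty \mathbb E|\zeta+yy'|\,(y'^2+\alpha)\,e^{-(y'^2+\mu)^2/4+\mu\alpha-\alpha^2/2}\,d\alpha\,dy'.$$

*(c) If $\rho_\infty>1$, then*
$$\frac{\mathcal E}{\Lambda}\ \Rightarrow\ \frac1{\chi_1^2},\qquad \Lambda=\lambda\,w^TK_\lambda w\,\Big(1+\operatorname{Tr}\big[X_{\mathcal F}^+\bar K_\lambda (X_{\mathcal F}^+)^T\big]\Big),$$
*where $\lambda>0$ solves $\operatorname{Tr}\Sigma K_\lambda=1$. With high probability this solution exists and $cd\le\Lambda\le Cd$ for constants $c,C>0$.*

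Both theorems are proved in Appendices B and C.

To interpret (c), consider one-way transfer exactly at its peak $p=n$. There $\mathcal E^{(1)}$ is distributed as $\|v^{(1)}\|^2(1+\chi_n^2/\chi_1^2)$, with independent chi-square variables. Reciprocal transfer has the same order of error, and the same limit law up to scale, *throughout* the region $\rho>1$.

### 3.3. Full Exchange: The Parameterization Levels Add

The results are simplest when each task passes on everything it learns.

**Corollary 3.4.** *Let $\mathcal T=\mathcal S$ and $\mathcal U=\mathcal F$. Then $\rho-1$ has the sign of $\gamma+\tilde\gamma-1$. If $\rho_\infty>1$, Theorem 3.3(c) holds with the deterministic scale*
$$\Lambda=\kappa\Big[(1+g)\Big(e-\frac\kappa{\tilde p}\|(\beta-\theta)_{\mathcal S}\|^2\Big)+\Big(1+\frac1g\Big)\Big(\tilde e-\frac\kappa p\|(\beta-\theta)_{\mathcal F}\|^2\Big)\Big],$$
*where*
$$\kappa=\frac{m\tilde m-\nu\tilde\nu}{m+\nu+\tilde m+\tilde\nu},\qquad g=\frac{m+\tilde\nu}{\tilde m+\nu}.$$

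The proof is in Appendix C.3. Two underparameterized tasks are stable when $p/n+\tilde p/\tilde n<1$, and two overparameterized tasks are stable when $n/p+\tilde n/\tilde p<1$. For tasks of equal size, the peak at $p=n$ widens to the whole interval $n/2<p<2n$.

As an example, take identical tasks with $n$ examples each and noise variance $\sigma^2$. Split the $d<2n$ coordinates equally between them.

| Regime | Asymptotic error of the fixed point |
|---|---|
| $\lim d/n<1$ | $\sigma^2/(1-d/n)$ |
| $d=n$ | $\sigma^2\sqrt{2n}/Y^2$, with $Y\sim f_0$ |
| $1<\lim d/n<2$ | $2\sigma^2(d-n)/\chi^2_1$ |

The first line equals the error of ordinary least squares with all $d$ parameters on one dataset. Past $d=n$, however, minimum-norm least squares begins its second descent, while the reciprocal error keeps growing.

## 4. When is Transferring Back Beneficial?

Define
$$D=\tilde e+ae-(1-\rho)\big(\tilde\tau^2+\|\theta_{\mathcal U}\|^2\big).$$

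**Corollary 4.1.** *We have*
$$D=\|\hat\beta^{(1)}_{\mathcal U}-\theta_{\mathcal U}\|^2-\|\theta_{\mathcal U}\|^2+o_P(1).$$
*If $\rho_\infty<1$, then*
$$\mathcal E-\mathcal E^{(1)}=\frac{\tilde aD}{(1-\gamma)(1-\rho)}+o_P(1).$$
*Consequently, if $\rho_\infty\ne1$ and $D$ has a nonzero limit, then $\mathcal E<\mathcal E^{(1)}$ with high probability if and only if that limit is negative.*

The proof is in Appendix C.4. The first round decides the outcome: unlimited exchange helps exactly when the first returned parameters estimate $\theta_{\mathcal U}$ better than zeros do. This condition already forces $\rho<1$.

In the example above with $d<n$, the condition is $\|\beta_{\mathcal F}\|^2>\sigma^2p/(n-d)$. As $\sigma\to0$ the limiting reciprocal error vanishes, while the limiting one-way error tends to $\tilde a\|\beta_{\mathcal F}\|^2/(1-\gamma)$. The improvement factor is therefore unbounded.

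## 5. Conclusions

Returning parameters to the source couples the two double descent phenomena of one-way transfer through a single loop gain. Below gain one, the exchange converges and can remove the error caused by the source's omitted features. Above gain one, the exchange diverges and its fixed point generalizes like an estimator at an interpolation peak.

Our proofs use Gaussian features and two tasks. We have not treated sequences with $\delta\ll|\rho-1|\ll1$. Other feature distributions and exchange among many tasks remain open.

## Appendices

Appendix A proves the exact law. Appendix B derives limit laws for deterministic $(B,w)$. Appendix C applies them to the transfer problem. Throughout, $k=t+1$ and $L=I_k-BG$. The letters $c,C$ denote positive constants that do not depend on $d$.

## Appendix A. Proof of Theorem 3.1

We condition on the source data and $X_{\mathcal F}$, so only $G$ is random. The polynomial $\det L$ equals $1$ at $G=0$, so it is almost surely nonzero. The unique fixed point is $v=L^{-1}w$.

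### A.1. A Change of Variables

**Lemma A.1.** *For measurable $\psi\ge0$ and $j\in\{-1,0,1\}$,*
$$\mathbb E\big[\psi(z)|\det L|^j\big]=\int\psi(z)\varphi(z)\,\frac{\mathbb E\,|v(z)^T\operatorname{adj}(L)\,w|^{j+1}}{R(z)^{j+1}}\,dz.\tag{A.1}$$

*Proof.* Fix all columns of $G$ except the last. Since the last row of $B$ vanishes, these columns determine $\det L=\det(I_n-GB)$. The equation $z=Gv(z)$ expresses the last column as an affine function of $z$, with Jacobian $\tau^{-n}|\det L|$.

At this value of the last column, $\tau^{-n}$ times its Gaussian density is the conditional density of $Gv(z)$ at the point $z$. The unconditional density of $Gv(z)$ at $z$ is $\varphi(z)$. Changing variables and using Bayes' rule gives
$$\mathbb E\big[\psi(z)|\det L|^j\big]=\int\psi(z)\varphi(z)\,\mathbb E\big[|\det L|^{j+1}\,\big|\,Gv(z)=z\big]dz.$$

Write $v=v(z)$ and $R=R(z)$. Given $Gv=z$, the matrix $G$ has the law of $G'+(z-G'v)v^T/R$, where $G'$ is standard Gaussian. Put $L'=I-BG'$. Since $Bz=v-w$, the conditioned matrix is
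$$L=L'+(w-L'v)v^T/R.$$
The matrix determinant lemma now gives $\det L=v^T\operatorname{adj}(L')w/R$. ∎

### A.2. The Second Moment

**Lemma A.2.** *For deterministic $v$, we have $\mathbb E(v^T\operatorname{adj}(L)w)^2=\Phi(v)$.*

*Proof.* For every deterministic $k\times k$ matrix $D$,
$$\mathbb E\det(D-BG)^2=\int_0^\infty e^{-\lambda}\det(DD^T+\lambda\Sigma)\,d\lambda.\tag{A.2}$$
If $\Sigma=I$, orthogonal invariance reduces this to diagonal $D$. Distinct monomials in the determinant are then orthogonal, and both sides equal $\sum_{I\subseteq[k]}|I|!\prod_{i\notin I}D_{ii}^2$. For invertible $\Sigma$, factor out $\Sigma^{1/2}$. The law of $BG$ depends only on $\Sigma$, and the singular case follows by continuity.

Take $D=I+\alpha wv^T$. The left side of (A.2) becomes $\mathbb E(\det L+\alpha v^T\operatorname{adj}(L)w)^2$. On the right, the determinant formula for a rank-two update gives
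$$\frac{\det(DD^T+\lambda\Sigma)}{\det(I+\lambda\Sigma)}=(1+\alpha v^TK_\lambda w)^2+\alpha^2(w^TK_\lambda w)\,v^T(I-K_\lambda)v .$$
Comparing the coefficients of $\alpha^2$ proves the lemma. ∎

### A.3. Completion of the Proof

Put $N(v)=\mathbb E|v^T\operatorname{adj}(L)w|$. Lemma A.1 with $j=0$ gives
$$f(z)=\varphi(z)N(v(z))/R(z).\tag{A.3}$$
Now $\operatorname{adj}(L)w=(\det L)L^{-1}w$, and $L^{-1}w$ is again the fixed point. So Lemma A.1 with $j=1$, followed by Lemma A.2, gives
$$N(v)=\mathbb E\big[|\det L|\,|\langle v,L^{-1}w\rangle|\big]=\int|\langle v,v(z')\rangle|\frac{\varphi(z')\Phi(v(z'))}{R(z')^2}dz'.$$
This proves (3.2).

Almost surely $B\neq0$. If $Bx\ne0$, then $\Phi(Bx)>0$ by (3.1), and hence $N(Bx)>0$. By (A.3), $s^{n+1}f(sx)$ has a positive limit as $s\to\infty$. Integration in polar coordinates gives $\mathbb ER=\infty$. ∎

## Appendix B. Limit Laws for the Gaussian System

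In this appendix $B$, $w$ and a matrix $J$ with $n$ columns are deterministic. We assume:

- $n,k\asymp d$ and $\|B\|,\|J\|\le Cd^{-1/2}$;
- $\|w\|\le C$, the last row of $B$ is zero, and the last entry of $w$ is at least $c$;
- $\rho_B:=\operatorname{Tr}\Sigma\to\rho_\infty\in(0,\infty)$.

Put $\delta_B^2=\operatorname{Tr}\Sigma^2$. Then $\delta_B^2\asymp1/d$, because $\rho_B^2/n\le\delta_B^2\le\|\Sigma\|\rho_B$. Also, $\|K_\lambda w\|$ and $w^TK_\lambda w$ are bounded above and below, uniformly in $\lambda\ge0$.

**Proposition B.1.** *Let $z$ be the effective noise at the fixed point, and let $R=R(z)$.*

*(a) If $\rho_\infty<1$, then $R=\|w\|^2/(1-\rho_B)+o_P(1)$.*

*(b) If $(\rho_B-1)/\delta_B\to\mu$, then $\|w\|^2/(\delta_BR)\Rightarrow Y^2$ with $Y\sim f_\mu$.*

*(c) If $\rho_\infty>1$ and $\operatorname{Tr}\Sigma K_\lambda=1$, then $\lambda\asymp d$ and $\lambda w^TK_\lambda w/R\Rightarrow\chi_1^2$.*

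*Up to $o_P(1)$, the ratio $\|Jz\|^2/R$ equals $\|J\|_F^2$ in (a) and (b), and $\operatorname{Tr}J\bar K_\lambda J^T$ in (c).*

### B.1. A Gaussian Reference Measure

Fix $\lambda>0$ and drop it from subscripts. Put $\Theta=\lambda w^TKw$ and $z^\circ=-\lambda B^TKw$. Completing the square gives
$$\|z\|^2+\lambda R(z)=(z-z^\circ)^T\bar K^{-1}(z-z^\circ)+\Theta.$$
Under the *reference measure*, let $x\sim\mathcal N(0,\bar K)$ and $s\sim\mathcal N(0,1/\Theta)$ be independent, and set
$$z=z^\circ+x/s,\qquad V=s\,v(z)=Bx+sKw,\qquad \chi=x^T\bar K^{-1}x+\Theta s^2,\qquad q=\chi/\|V\|^2 .$$
Then $\chi\sim\chi^2_{n+1}$, $q=\lambda+\|z\|^2/R$, and
$$R=\|V\|^2/s^2,\qquad \|Jz\|^2/R=\|Jx+sJz^\circ\|^2/\|V\|^2.\tag{B.1}$$

Integrating out $s$ shows that the reference density of $z$ is
$$f_{\rm ref}(z)=\Gamma\big(\tfrac{n+1}2\big)\,(\Theta/\det\bar K)^{1/2}\,(\pi qR)^{-(n+1)/2}.$$
Let $h(q)=\big(\frac q{n+1}\big)^{(n+1)/2}e^{-(q-n-1)/2}$, which lies in $(0,1]$. By Stirling's formula,
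$$\frac{\varphi(z)}{\sqrt{R(z)}}=c_\lambda h(q)f_{\rm ref}(z),\qquad c_\lambda^2=(1+o(1))\frac{n\,e^\lambda}{2\Theta\det(I+\lambda\Sigma)}.\tag{B.2}$$

By (A.3) and (3.2), the true law of $z$ is obtained by reweighting the reference measure with either of
$$W_1=\frac{h(q)N(V)}{\|V\|},\qquad W_2=\frac{h(q)h(q')\,|\langle V,V'\rangle|\,\Phi(V')}{\|V\|\,\|V'\|^3}.$$
Primes denote an independent copy. The normalizations are $c_\lambda\mathbb EW_1=c_\lambda^2\,\mathbb EW_2=1$. In B.2–B.4, probabilities refer to the reference measure unless stated otherwise.

We use two facts. First, for fixed $j$,
$$h(q)\|V\|^{-j}=h(q)(q/\chi)^{j/2}\le C_j(n/\chi)^{j/2},\tag{B.3}$$
so every fixed moment of this variable is bounded for large $d$. Second, suppose a deterministic multiple of a weight is bounded in $L^2$ and has mean bounded below. Then, by Cauchy–Schwarz, convergence in probability passes from the reference measure to the true law.

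### B.2. Below the Threshold

Take $\lambda=1$. Then $\Theta\asymp1$, and $K,\bar K$ are within $O(1/d)$ of the identity. Put $\bar N=\mathbb EN(V)$.

The function $N$ is a mixture of absolute values of linear forms, and $V$ is centered Gaussian. Minkowski's inequality gives $\|N(V)\|_{L^4}\le C\bar N$. A nonzero centered Gaussian variable $\ell$ satisfies $\mathbb P(|\ell|\le\eta\,\mathbb E|\ell|)\le\eta$. Hence, for every event $\mathcal A$,
$$\mathbb E[N(V);\mathcal A]\ge\tfrac14\,\mathbb P(\mathcal A)^2\bar N.$$

Let $\mathcal A$ be the event that
$$\|Bx\|^2\le\tfrac12(1+\rho_\infty),\qquad |x^T\bar K^{-1}x-n|\le3\sqrt n,\qquad \big|\|V\|^2-1\big|\le n^{-1/2}.$$
The first two conditions hold with probability at least $1/2$ for large $d$. Given such an $x$, the quadratic $s\mapsto\|Bx+sKw\|^2$ has bounded coefficients and equals $1$ at a bounded value of $s$. Thus $\mathbb P(\mathcal A)\ge cd^{-1/2}$. On $\mathcal A$ we have $q=n+O(\sqrt n)$ and $h(q)\ge c$. It follows that $\mathbb EW_1\ge c\bar N/d$.

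Fix $\eta\in(0,1/3)$. By concentration of Gaussian linear and quadratic forms, outside an event of probability $Ce^{-cd}$ the quantities
$$|\chi/n-1|,\qquad \big|\|Bx\|^2-\rho_B\big|,\qquad |\langle Bx,Kw\rangle|,\qquad \big|\|Jx\|^2-\|J\|_F^2\big|$$
are all at most $\eta$. By Hölder's inequality and (B.3), the exceptional event contributes at most $C\bar Ne^{-cd}$ to $\mathbb EW_1$.

Outside that event, $|\|V\|^2-1|>3\eta$ forces $|q/n-1|>\eta$, and then $h(q)/\|V\|\le Ce^{-cd}$. This case also contributes at most $C\bar Ne^{-cd}$.

Both contributions are negligible compared with $\bar N/d$. Under the true law, therefore, $\|V\|^2\to1$ and $s^2\|w\|^2=1-\rho_B+o_P(1)$. Since $\|Jz^\circ\|=O(1/d)$, (B.1) proves (a).

### B.3. The Critical Window

In this subsection write $\delta=\delta_B$, and take $\lambda=1/\delta$. Then $K,\bar K$ are within $O(d^{-1/2})$ of the identity, and $\Theta\sim\|w\|^2/\delta$. Put $Y=s\sqrt\Theta$, which is standard Gaussian under the reference measure. It suffices to work along subsequences on which $n\delta^2\to b\in[1,\infty)$.

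Let $\sigma_1^2,\dots,\sigma_n^2$ be the eigenvalues of $B^TB$. In its eigenbasis, $x_i=\zeta_i(1+\lambda\sigma_i^2)^{-1/2}$ with independent standard Gaussian $\zeta_i$. Define
$$U=\frac1\delta\sum_i\Big(\sigma_i^2-\frac1n\Big)(\zeta_i^2-1),\qquad U_0=\frac1\delta\sum_i\sigma_i^2\zeta_i\zeta_i'.$$
The variables $U,U',U_0$ are uncorrelated, and their coefficients are $O(d^{-1/2})$. By Lyapunov's theorem they converge to independent centered Gaussians with variances $2(1-1/b)$, $2(1-1/b)$ and $1$. They are independent of $Y,Y'$.

*The factors $h$ and the inner product.* We have $\lambda\sum_i\sigma_i^4=\delta$, $\lambda^2\sum_i\sigma_i^6=O(1/d)$ and $s\langle Bx,Kw\rangle=O_P(d^{-3/4})$. Therefore
$$\|V\|^2=1+\delta(\mu-1+Y^2)+\sum_i\sigma_i^2(\zeta_i^2-1)+o_P(\delta).$$
Since $\chi=\sum_i\zeta_i^2+Y^2$, this gives $q/(n+1)=1-\delta(\mu-1+Y^2+U)+o_P(\delta)$. Expanding $\log h$, and expanding $\langle V,V'\rangle$ in the same way as $\|V\|^2$, we obtain
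$$h(q)=e^{-b(\mu-1+Y^2+U)^2/4}+o_P(1),\qquad \langle V,V'\rangle/\delta=U_0+YY'+o_P(1).$$
The variable $\langle V,V'\rangle/\delta$ has second moment $\operatorname{Tr}[(\operatorname{Cov}V)^2]/\delta^2=O(1)$. As a quadratic polynomial in Gaussians, it has bounded moments of every order.

*The factor $\Phi$.* Substitute $\alpha/\delta$ for the integration variable in (3.1). The function
$$\alpha\mapsto\log\det(I+\alpha\Sigma/\delta)-\alpha/\delta$$
is concave and converges locally uniformly to $\mu\alpha-\alpha^2/2$. It is therefore at most $C-\alpha$ for all large $d$. For fixed $\alpha$,
$$(V'^TK_{\alpha/\delta}w)^2=\delta\|w\|^2\big(Y'^2+o_P(1)\big),\qquad V'^T(I-K_{\alpha/\delta})V'=\delta\big(\alpha+o_P(1)\big).$$
Moreover, $\|\operatorname{Cov}V'\|\le C\delta$ and $\operatorname{Tr}(\Sigma\operatorname{Cov}V')\le C\delta^2$. So the bracket in (3.1) has $L^j$ norm at most $C_j\delta(1+\alpha)$ for every $j$. Minkowski's inequality shows that $\Phi(V')$ has bounded moments, and dominated convergence gives
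$$\frac{\Phi(V')}{\|w\|^2}=\int_0^\infty(Y'^2+\alpha)e^{\mu\alpha-\alpha^2/2}d\alpha+o_P(1).$$

*The limit.* Together with (B.3), these estimates show that $W_2/(\delta\|w\|^2)$ is bounded in $L^2$ and converges in law jointly with $Y$. We may therefore pass to the limit in weighted expectations.

Averaging the limit of $h(q)$ over the limit of $U$ gives $b^{-1/2}e^{-(\mu-1+Y^2)^2/4}$. Multiplied by the standard Gaussian density of $Y$, this becomes
$$(2\pi b)^{-1/2}e^{\mu/2-1/4}e^{-(Y^2+\mu)^2/4}.$$
The same holds for $Y'$. By (B.2), $c_\lambda^2\delta\|w\|^2\to\frac b2e^{1/2-\mu}$, so the constants multiply to $1/(4\pi)$. Thus $Y$ converges to $f_\mu$ under the true law.

Finally, $\|V\|\to1$, $sJz^\circ\to0$ and $\|Jx\|^2-\|J\|_F^2\to0$ in probability, under both measures. Now (B.1) proves (b).

### B.4. Above the Threshold

The function $\lambda\mapsto\operatorname{Tr}\Sigma K_\lambda$ decreases from $\rho_B>1$ to $0$. At the point where it equals $1$,
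$$\frac{\rho_B}{1+\lambda\|\Sigma\|}\le1\le\frac n\lambda .$$
Hence $\lambda\asymp d$ and $\Theta\asymp d$. It follows that $\bar K\succeq cI$, $\|\operatorname{Cov}V\|\le C/d$ and $\|V\|^2=1+O_P(d^{-1/2})$.

Normalize the weight as $\bar W=\sqrt d\,W_2/\mathbb E\Phi(V')$. The variables $\sqrt d\langle V,V'\rangle$ and $\Phi(V')/\mathbb E\Phi(V')$ have bounded moments of every order. With (B.3), this bounds $\bar W$ in $L^2$.

Each factor of $\bar W$ is also bounded away from zero in probability:

- This holds for $h(q)$ and $h(q')$ because $q=n+O_P(\sqrt n)$.
- Given $V'$, the variable $\langle V,V'\rangle$ is Gaussian with variance at least $c\|B^TV'\|^2$. This variance is at least $c/d$ with high probability. Indeed, $\|B^TBx'\|^2$ has mean at least $c/d$ and variance $O(d^{-3})$, while $\|s'B^TKw\|=O_P(1/d)$.
- The variable $\Phi(V')/\mathbb E\Phi(V')$ is a convex combination of independent $\chi_1^2$ variables. Its Laplace transform at $\alpha$ is thus at most $(1+2\alpha)^{-1/2}$.

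Therefore $\mathbb E\bar W\ge c$.

We now show that the weight is asymptotically independent of $s$. Let $\bar W_0$ be $\bar W$ evaluated at $s=0$. Setting $s=0$ changes $\|V\|^2$ and $\langle V,V'\rangle$ by $O_P(1/d)$, and it changes $\chi$ and $q$ by $O_P(1)$. Since $(\log h)'(q)=\frac12\big(\frac{n+1}q-1\big)=O_P(d^{-1/2})$, we get $\bar W-\bar W_0\to0$ in probability. The variable $\bar W_0$ is bounded in $L^2$ by the same argument as $\bar W$, so the convergence also holds in $L^1$.

As $\bar W_0$ is independent of $s$, the variable $s\sqrt\Theta$ is asymptotically standard Gaussian under the true law. Also $\|Jz^\circ\|\le C$ and $\|Jx\|^2=\operatorname{Tr}J\bar KJ^T+o_P(1)$. Now (B.1) proves (c). ∎

### B.5. The Spectrum of the Iteration

**Proposition B.2.** *The spectral radius of $M=BG$ and the largest real part of its eigenvalues both tend to $\sqrt{\rho_\infty}$ in probability.*

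*Proof. Upper bound.* After an orthogonal conjugation, $M$ has independent entries $M_{il}\sim\mathcal N(0,\sigma_i^2)$, where $\sigma_i^2$ now denote the eigenvalues of $\Sigma$. Let $F(\omega)=\det(I-\omega M)$. Orthogonality of monomials gives
$$\mathbb E|F(\omega)|^2=\sum_{I\subseteq[k]}|I|!\,|\omega|^{2|I|}\prod_{i\in I}\sigma_i^2\le\sum_{j\ge0}(\rho_B|\omega|^2)^j .$$
Hence $F$ is tight as a random analytic function on the disc $|\omega|<\rho_\infty^{-1/2}$.

Expand $\mathbb E(\operatorname{Tr}M^j)^2$ over pairs of closed walks of length $j$. Every directed edge must be used an even number of times. Patterns in which some vertex is left at least four times contribute $O(1/d)$. In the remaining patterns each vertex has one outgoing edge, used twice. The walks then either trace the same cycle ($j$ patterns) or go twice around disjoint cycles (at most one pattern). Thus
$$\limsup_{d\to\infty}\mathbb E(\operatorname{Tr}M^j)^2\le(j+1)\rho_\infty^j.\tag{B.4}$$

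Take a joint subsequential limit of $F$ and the traces, and call the limiting traces $T_j$. By (B.4), the series $\sum_jT_j\omega^j/j$ converges almost surely on the disc. Comparing Taylor coefficients, the limit of $F$ is $\exp(-\sum_jT_j\omega^j/j)$, which has no zeros. So with high probability $F$ has no zeros on any given smaller disc. This is the upper bound.

*Lower bound.* By rescaling $B$, it suffices to show that if $\rho_\infty>1$, then with high probability some eigenvalue has real part greater than $1$.

Lemma A.1 with $j=-1$, together with (B.2), gives $\mathbb E[R^{-1/2}|\det L|^{-1}]\le c_\lambda$. For $\lambda=(\rho_B-1)/\delta_B^2$,
$$\log\det(I+\lambda\Sigma)-\lambda\ge\frac{(\rho_B-1)^2}{2\delta_B^2}\ge cd,$$
so $c_\lambda\le Ce^{-cd}$. Proposition B.1(c) gives $R=O_P(d)$. By Markov's inequality, $\log|\det L|\ge c_1d$ with high probability, for some $c_1>0$.

With high probability $\|M\|\le C$. Suppose all eigenvalues $\omega_i$ lie in the compact convex set $\{|\omega|\le C,\ \operatorname{Re}\omega\le1\}$. For $\eta>0$, Runge's theorem provides a polynomial $Q$ within $\eta$ of $\log(1+\eta-\omega)$ on this set. Then (B.4) gives
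$$\log|\det L|\le\sum_i\log|1+\eta-\omega_i|\le\operatorname{Re}\operatorname{Tr}Q(M)+\eta k\le3\eta k+O_P(1).$$
For small $\eta$ this is incompatible with $\log|\det L|\ge c_1d$. So the supposed event has probability tending to zero. ∎

## Appendix C. Proofs for Sections 3.2, 3.3 and 4

### C.1. Auxiliary Results on Wishart and Haar Matrices

**Lemma C.1.** *With high probability, $\|X_{\mathcal F}^+\|,\|Z_{\mathcal S}^+\|,\|B\|\le Cd^{-1/2}$. Moreover,*
$$\rho_B=\rho+O_P(1/d),\qquad \delta_B^2=\rho^2\delta^2+o_P(1/d),\qquad \|w\|^2=e+\tilde a\tilde e+o_P(1).$$

*Proof.* The nonzero eigenvalues of $\Omega=(X_{\mathcal F}^TX_{\mathcal F})^+$ are those of the inverse of an $m\times m$ Wishart matrix with $m+\nu$ degrees of freedom. Gaussian singular value bounds, inverse Wishart moments and the Marchenko–Pastur law [15, 16] give the norm bounds and
$$\operatorname{Tr}\Omega=\frac m\nu+O_P(1/d),\qquad \operatorname{Tr}\Omega^2=\frac{m(m+\nu)}{\nu^3}+o_P(1/d).\tag{C.1}$$

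The law of $\Omega$ is orthogonally invariant, and $AA^T$ is a $u\times u$ principal submatrix of $\Omega$, padded with zeros. Given the spectrum of $\Omega$, its trace has mean $\frac up\operatorname{Tr}\Omega$ and variance $O(\|\Omega\|^2)$, by concentration of Haar measure [17]. Thus $\|A\|_F^2=a+O_P(1/d)$. Asymptotic freeness of $\Omega$ and a coordinate projection gives
$$\operatorname{Tr}(AA^T)^2=\frac{u^2}{p^2}\operatorname{Tr}\Omega^2+\frac up\Big(1-\frac up\Big)\frac{(\operatorname{Tr}\Omega)^2}p+o_P(1/d)=a^2\Big(\frac1m+\frac1\nu+\frac1u-\frac1p\Big)+o_P(1/d).$$
The analogous statements hold for $\tilde A$.

Given $A,\tilde A$, Wick's formula yields $\mathbb E\rho_B=\|A\|_F^2\|\tilde A\|_F^2$ and
$$\mathbb E\delta_B^2=\|A\|_F^4\operatorname{Tr}(\tilde A\tilde A^T)^2+\|\tilde A\|_F^4\operatorname{Tr}(AA^T)^2+O(d^{-2}).$$
By the Gaussian Poincaré inequality, the conditional variances are $O(d^{-2})$ and $O(d^{-4})$. This proves the claims on $\rho_B$ and $\delta_B$.

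The matrix $\tilde P$ is a uniformly random projection of rank $\tilde m$. Hence
$$\tilde P\theta_{\mathcal S}=\hat r\theta_{\mathcal S}+\sqrt{\hat r(1-\hat r)}\,\|\theta_{\mathcal S}\|\,\omega,$$
where $\hat r=\tilde r+o_P(1)$ and $\omega$ is a uniform unit vector orthogonal to $\theta_{\mathcal S}$. This gives $\|w_0\|^2=e+o_P(1)$, and likewise $\|\tilde w_0\|^2=\tilde e+o_P(1)$. Since $\tilde G$ is independent of $w_0,\tilde w_0,\tilde A$, Gaussian concentration gives
$$\|w\|^2=\|w_0\|^2+\|\tilde A\|_F^2\|\tilde w_0\|^2+o_P(1).\qquad∎$$

### C.2. Proofs of Theorems 3.2 and 3.3

Condition on the source data and $X_{\mathcal F}$, and take $J=X_{\mathcal F}^+$. Lemma C.1 verifies the hypotheses of Appendix B in probability, which suffices by passing to almost surely convergent subsequences. In the critical case it also gives $(\rho_B-1)/\delta_B\to\mu$ and $\delta_B/\delta\to1$. By (C.1), $1+\|J\|_F^2=(1-\gamma)^{-1}+o_P(1)$. Theorem 3.3 follows from (2.3) and Proposition B.1.

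Proposition B.2 gives the spectral radius and the convergence claim in Theorem 3.2. For divergence, write $G=[G_0,\zeta]$ with last column $\zeta$, and let $B_0$ be $B$ without its last row. The first $t$ coordinates of $v^{(j)}-v$ evolve by the matrix $B_0G_0$, which has the same nonzero eigenvalues as $BG$.

With high probability, $B_0G_0$ has a left eigenvector $\ell$ whose eigenvalue $\omega$ has real part greater than $1$. Necessarily $\ell^*B_0\ne0$. The vector $v^{(1)}$ does not depend on $\zeta$. The $\ell$-component of the fixed point depends on $\zeta$ through $\tau\ell^*B_0\zeta/(1-\omega)$, whose law has no atoms. So the initial error almost surely has a nonzero $\ell$-component.

With step fraction $\alpha\in(0,1]$, each round multiplies this component by $1-\alpha+\alpha\omega$, which has modulus greater than $1$. Since $\mathcal E^{(j)}\ge\|v^{(j)}\|^2$, the error diverges. ∎

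### C.3. Proof of Corollary 3.4

The first claim follows from
$$\rho-1=\frac{\gamma+\tilde\gamma-1}{(1-\gamma)(1-\tilde\gamma)}.$$
Assume $\rho_\infty>1$, so that $\kappa\asymp d$. Direct substitution gives
$$g=\frac{m-\kappa}{\nu+\kappa},\qquad \frac1g=\frac{\tilde m-\kappa}{\tilde\nu+\kappa}.\tag{C.2}$$

We use the centered case of Theorem 1.1 of Hachem, Loubaton, Najim and Vallet [18]. After singular value decompositions of $A$ and $\tilde A$, it reads as follows.

*Let $A,\tilde A$ be deterministic, with operator norms $O(d^{-1/2})$ and Frobenius norms bounded below, and let $\kappa\asymp d$. Let $g_*,\tilde g_*>0$ solve*
$$g_*=\operatorname{Tr}AA^T(I+\kappa\tilde g_*AA^T)^{-1},\qquad \tilde g_*=\operatorname{Tr}\tilde A\tilde A^T(I+\kappa g_*\tilde A\tilde A^T)^{-1}.$$
*Then the bilinear forms of*
$$K_\kappa-(I+\kappa g_*\tilde A\tilde A^T)^{-1}\qquad\text{and}\qquad\bar K_\kappa-(I+\kappa\tilde g_*A^TA)^{-1}\tag{C.3}$$
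*in deterministic unit vectors are uniformly $O(d^{-1/2})$ in $L^2$.*

By the triangle inequality, the same bound holds for traces against matrices of bounded nuclear norm. We apply this given $X_{\mathcal F},Z_{\mathcal S}$, and write $\approx$ for equality up to $o_P(1)$.

*The scalar equations.* Put $\kappa_*=\kappa g_*\tilde g_*$. Under full exchange, $AA^T$ is $\Omega$ padded with zeros. The Marchenko–Pastur equation gives
$$m=\kappa_*+(m+\nu)\frac{g_*}{1+g_*}+o_P(d),$$
that is, $g_*\approx(m-\kappa_*)/(\nu+\kappa_*)$. The same holds for the source. Hence
$$\frac{\kappa_*}\kappa\approx\frac{m-\kappa_*}{\nu+\kappa_*}\cdot\frac{\tilde m-\kappa_*}{\tilde\nu+\kappa_*}.$$
The left side increases in $\kappa_*$, and both positive factors on the right decrease. By (C.2), $\kappa_*/\kappa\approx1$, $g_*\approx g$ and $\tilde g_*\approx1/g$.

It follows from (C.3) that
$$\operatorname{Tr}\Sigma K_\kappa=\kappa^{-1}\operatorname{Tr}(I-K_\kappa)\approx g_*\tilde g_*\approx1.$$
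For $\lambda\asymp d$, the derivative of $\operatorname{Tr}\Sigma K_\lambda$ in $\log\lambda$ is at most $-c$. So the solution $\lambda$ in Theorem 3.3(c) satisfies $\lambda/\kappa\approx1$, and we may replace it by $\kappa$. Also, (C.3) gives $\operatorname{Tr}[X_{\mathcal F}^+\bar K_\kappa(X_{\mathcal F}^+)^T]\approx g$.

*The quadratic form.* Decompose $\tilde w_0=Ax_0+w_\perp$, where $x_0=A^+\tilde w_0$ and $w_\perp$ is orthogonal to the range of $A$. Under full exchange $\|A^+\|=\|X_{\mathcal F}\|$, so $\|x_0\|=O_P(\sqrt d)$. Now
$$w=w_0-Bx_0-\tilde A\tilde Gw_\perp .$$
We evaluate the terms of $w^TK_\kappa w$ in turn.

- The Gaussian vector $\tilde Gw_\perp$ is independent of $B$. Its cross terms are $o_P(1)$, and its quadratic term is $\approx\|w_\perp\|^2\operatorname{Tr}\tilde A^TK_\kappa\tilde A\approx\|w_\perp\|^2/g$.
- The cross term $w_0^TK_\kappa Bx_0$ is odd in $\tilde G$. Its Lipschitz constant is $O(\|A\|\|\tilde A\|\|x_0\|)=O_P(d^{-1/2})$, so it is $o_P(1)$.
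- The terms $w_0^TK_\kappa w_0$ and $x_0^TB^TK_\kappa Bx_0=\kappa^{-1}x_0^T(I-\bar K_\kappa)x_0$ are given by (C.3).

Summing these,
$$w^TK_\kappa w\approx w_0^T(I+\kappa g\tilde A\tilde A^T)^{-1}w_0+\frac1g\,\tilde w_0^T\Big(I+\frac\kappa gAA^T\Big)^{-1}\tilde w_0.$$

The matrix $I-(I+\kappa g\tilde A\tilde A^T)^{-1}$ is supported on the range of $\tilde P$, and the projection of $w_0$ onto that range is $\tilde P(\beta-\theta)_{\mathcal S}$. This matrix has norm at most $1$ and trace $\kappa+o_P(d)$, and its law is orthogonally invariant on $\mathbb R^{\mathcal S}$. The first term is therefore
$$\approx e-\frac\kappa{\tilde p}\|(\beta-\theta)_{\mathcal S}\|^2.$$
In the same way, the second term is $\approx g^{-1}\big(\tilde e-\frac\kappa p\|(\beta-\theta)_{\mathcal F}\|^2\big)$. Multiplying by $\kappa(1+g)$ gives the stated scale. Since $w^TK_\kappa w\ge\tau^2$, the relative error is $o_P(1)$. ∎

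### C.4. Proof of Corollary 4.1

The vector $v^{(1)}=w_0-\tilde A\tilde G(\theta_{\mathcal U},\tilde\tau)$ is independent of the target data. As in Lemma C.1,
$$\|v^{(1)}\|^2\approx R_1:=e+\tilde a\big(\tilde\tau^2+\|\theta_{\mathcal U}\|^2\big).$$
Gaussian concentration in $G$ then gives
$$\mathcal E^{(1)}\approx\frac{R_1}{1-\gamma}+(1-r)\|\beta_{\mathcal F}\|^2,\qquad \tilde\tau^2+\|\hat\beta_{\mathcal U}^{(1)}-\theta_{\mathcal U}\|^2=\|\tilde w_0-AGv^{(1)}\|^2\approx\tilde e+aR_1.$$
The second relation is the claimed interpretation of $D$. For $\rho_\infty<1$, the error difference follows from Theorem 3.3(a) and the identity
$$\frac{e+\tilde a\tilde e}{1-\rho}-R_1=\frac{\tilde aD}{1-\rho}.$$
For $\rho_\infty>1$ we have $D\ge\sigma_\xi^2$ for large $d$. In that case $\mathcal E\to\infty$ in probability by Theorem 3.3(c), while $\mathcal E^{(1)}=O_P(1)$. ∎
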